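# Minimum Latency with Hard Vehicle Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *capacitated minimum latency problem*, vehicles of equal speed leave given depots in a metric space, each may serve only a prescribed number of clients, and the sum of the clients' waiting times is to be minimized. We give a deterministic polynomial-time $O(\Delta)$-approximation that violates no capacity, where $\Delta\ge 1$ is the doubling dimension of the set of depots. The capacities and the number of vehicles are arbitrary. The ratio is thus constant in $\Re^d$ for fixed $d$, and $O(\log k)$ in any metric with $k\ge2$ depot locations. In every metric we also get ratio $O(\log(1/\epsilon))$ if each capacity $c$ may be raised to $\lceil(1+\epsilon)c\rceil$. Both bounds are tight relative to the linear program that we round.

## 1 Introduction

The *minimum latency problem* asks for a walk from a given depot that minimizes the total time that the clients wait. Arora and Karakostas [3] designed approximation schemes for it and reduced it to a routing problem in which every vehicle has its own depot and its own capacity. We study the latency objective for such a fleet. In operations research this is called the *cumulative capacitated vehicle routing problem* [18]. With unit capacities it is minimum-cost bipartite matching, and with unlimited capacities it is the multi-depot repairman problem.

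Much is known when there are no capacities. Blum et al. [7] gave the first constant ratio for one vehicle, and Chaudhuri et al. [9] obtained 3.59. Sitters [21] made the schemes of [3] polynomial for trees and the plane, and Skachkov and Dorn [22] recently gave an efficient scheme in every fixed dimension. Constant ratios for many vehicles begin with Fakcharoenphol, Harrelson and Rao [11]. Post and Swamy [19] obtained 8.497 with many depots. Hard capacities have been studied mainly for the total length objective, most recently by Zhao and Xiao [23], who treat identical vehicles at many depots. We know of no earlier approximation guarantee for latency with hard capacities.

This paper proves the following, for arbitrary capacities and any number of vehicles.

- There is an $O(\Delta)$-approximation that respects all capacities, where $\Delta$ is the doubling dimension of the depots alone (Theorem 2). This gives a constant ratio in $\Re^d$ for fixed $d$. In general metrics it gives a constant ratio for any fixed number of depot locations, and $O(\log k)$ for $k\ge 2$ of them.
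- In every metric, total latency $O(\log(1/\epsilon))\cdot\mathrm{OPT}$ can be achieved with capacities $\lceil(1+\epsilon)c_i\rceil$, where OPT refers to the original capacities $c_i$ (Theorem 3).
- Both bounds match the gap of our linear program, even for identical vehicles (Theorem 4).

Distances are symmetric, vehicles have equal speed, and clients have unit demand and unit weight. The hidden constants are large, and we do not improve the ratios known without capacities.

The algorithms of [7, 11, 19] serve clients in rounds of geometrically growing length, and a client missed in one round can be picked up in the next. With capacities this fails, since every nearby vehicle may be full by then. Moreover, a good solution may have to send a full vehicle away from its own clients, only to pass another vehicle's spare capacity along. Our algorithm builds such relays explicitly.

We use several known ideas. The linear program follows [8, 19], the filtering step follows Lin and Vitter [17], and Lemma 2 combines two trees as Garg [12] does. Routes made of pieces with geometrically decreasing loads come from [3]. Charging a sorted group to its neighbor is from Shmoys and Tardos [20], and shifting load along a chain is familiar from capacitated $k$-center [10, 15]. Lemma 4 is a relative of Haxell's matching theorem and its algorithmic versions [1, 5, 14]. Lemma 5 resembles the geometric trees of [2, 4].

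**Freeze-tag.** We do not obtain a constant ratio with exact capacities and many depots in a general metric. Theorem 5 shows that this would also give a constant ratio for the *freeze-tag problem* of Arkin et al. [2] in general metrics. The best ratio known to us for that problem is $O(\sqrt{\log n})$, due to Könemann, Levin and Sinha [16].

### 1.1 Definitions

Distances $d(\cdot,\cdot)$ are nonnegative integers, and distinct nodes may be at distance zero. Euclidean distances can be scaled and rounded up to integers, which changes costs and the dimension below by constant factors. Logarithms are to base 2.

**Capacitated minimum latency:** *Given:* $n$ clients and a list of vehicles. Vehicle $i$ has a depot $r_i$ and an integer capacity $c_i$, with $\sum_i c_i\ge n$.
*Goal:* Choose a walk from $r_i$ for each vehicle $i$, and assign each client to a vehicle that visits it, with at most $c_i$ clients assigned to $i$. A client's *latency* is the distance its vehicle travels before first reaching it. Minimize the sum of the latencies. The minimum is denoted OPT.

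**Freeze-tag:** *Given:* An awake robot at point $0$ and sleeping robots at points $1,\dots,k$. Awake robots move at unit speed and wake the robots they reach.
*Goal:* Minimize the time at which the last robot wakes.

**Doubling dimension** (see [13]): The least integer $\Delta\ge1$ such that every subset of the given point set can be partitioned into at most $2^\Delta$ parts of at most half its diameter. It is at most $\lceil\log k\rceil$ for $k\ge2$ locations, and $O(d)$ in $\Re^d$.

A *trip* of vehicle $i$ is a closed walk from $r_i$. A *scale* is either $0$ or a power of two, up to the first one that is at least $n$ times the diameter. The set of scales is $\mathcal R$.

## 2 The main idea: Spare capacity can be passed along

Suppose that many vehicles are each slightly overloaded, and that one distant vehicle has room for the whole excess. Visiting them one by one would be slow. Instead, the spare vehicle can fill up with the clients of just one of them. That vehicle now has room, and it relieves two or three others in the same way. Spare capacity thus spreads along a tree of bounded degree. If the depots have low dimension, the edges of this tree can be made to shrink quickly.

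A relay can pass on only as many clients as it holds, so the spare capacity must first reach vehicles that are small enough. Section 3 builds a cheap solution with a small overload. Section 4 moves the spare capacity to small enough vehicles, and Section 5 builds the trees. We work with fractions of clients until the end, when a minimum-cost flow makes the assignment integral.

We will repeatedly cut a list of $A\ge1$ entries into *bands*. For $0\le k\le\lfloor\log A\rfloor$, band $k$ consists of the positions $p$ with $2^k\le p<2^{k+1}$. Two facts are immediate. The band containing position $p$ has at most $p$ entries. A band is at most twice as large as the preceding one.

**Lemma 1** *Fix a vehicle.*

*(a) Any $q$ walks from its depot can be merged into one walk. A node reached at time $t$ on any of the $q$ walks is reached by time $8qt$ on the merged walk.*

*(b) Suppose the vehicle has a list of length $A_R\ge 0$ for each scale $R$. Suppose each band of that list has a trip of length at most $\kappa R$ that serves as many items as the band has entries. Then the trips can be ordered so that the items have total latency $O(\kappa)\sum_R R\,A_R$.*

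**Proof:** (a) For $\tau=0,1,2,4,\dots$, follow each walk through the last node it reaches by time $\tau$, and return. Round $\tau$ ends by time $4q\tau$. A node with time $t$ is reached in a round with $\tau\le 2t$.

(b) Give band $k$ of the list for $R$ the rank $j=\lfloor\log A_R\rfloor-k$. It has at most $2^{-j}A_R$ entries. Order the trips by the key $(j+1)^2R$. The trips with key at most $t$ have total length at most $\sum_{j\ge0}2\kappa t/(j+1)^2\le4\kappa t$. So the total latency is at most
$$4\kappa\sum_R R\,A_R\sum_{j\ge0}(j+1)^22^{-j}=O(\kappa)\sum_R R\,A_R. \qquad\square$$

### 2.1 The linear program

Let $B_{iR}$ be the set of clients within distance $R$ of $r_i$. For $v\in B_{iR}$, the variable $x_{iRv}\ge0$ indicates that $i$ serves $v$ at scale $R$. For other clients it is zero. Write $X_{iRv}=\sum_{R'\le R}x_{iR'v}$. There is also a variable $z^{iR}_e\ge0$ for each edge $e$ of the complete graph on $B_{iR}\cup\{r_i\}$. We minimize $\sum_{i,R,v}R\,x_{iRv}$ subject to
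$$\sum_{i,R}x_{iRv}=1\quad\text{for all }v,\qquad \sum_{R,v}x_{iRv}\le c_i\quad\text{for all }i,\tag{1}$$
$$\sum_e d(e)\,z^{iR}_e\le R\quad\text{for all }i,R,\tag{2}$$
$$z^{iR}(\delta(S))\ge X_{iRv}\quad\text{for all }i,R\text{ and }v\in S\subseteq B_{iR}.\tag{3}$$
Here $\delta(S)$ is the set of edges leaving $S$. Minimum cuts separate (3), so the program is solvable in polynomial time. Let $L$ be its value.

We have $L\le2\,\mathrm{OPT}$. Indeed, shortcut the optimal walks so that each visits only its own clients, and round each latency up to a scale. Then let $z^{iR}$ be the part of walk $i$ through its last client of latency at most $R$.

Fix $\eta=2^{-11}$ and $N_0=n|\mathcal R|/\eta$. The system (1) is a transportation problem. So we can round each $x_{iRv}$ up or down to a multiple of $1/N_0$, keeping (1) and not increasing the cost. Each $X_{iRv}$ grows by at most $1/n$. Adding $1/n$ to $z^{iR}$ on every edge at $r_i$ restores (3), and then (2) holds with $2R$ in place of $R$. From now on $(x,z)$ denotes this rounded solution.

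We use the arborescence packing theorem of Bang-Jensen, Frank and Jackson [6], in the polynomial-time form of [19, Theorem 3.1]:

> Let a digraph with root $r$ have nonnegative integer arc weights, such that every other node has weighted indegree at least its weighted outdegree. Given an integer $K\ge0$, one can find out-arborescences rooted at $r$, with integer multiplicities summing to $K$, that use each arc at most its weight many times. Each node $v\ne r$ lies in $\min\{K,\mu_v\}$ of them, where $\mu_v$ is the weight of a minimum $r$–$v$ cut.

**Lemma 2** *Let $\lambda\ge1$, and let $0\le y_v\le\min\{1,\lambda X_{iRv}\}$ for every client $v$. Given weights $u_v\ge0$, we can find in polynomial time a trip of vehicle $i$ of length at most $26\lambda R$ that visits clients of total weight at least $\sum_v y_vu_v$.*

**Proof:** Give both orientations of each edge $e$ the weight $\lambda z^{iR}_e$, and clear denominators by multiplying by an integer $K$. The packing theorem gives a distribution on trees containing $r_i$. Their expected length is at most $4\lambda R$, and each $v$ is covered with probability at least $y_v$.

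Among distributions on these trees with expected weight at least $\sum_v y_vu_v$, take a basic one of least expected length. It uses at most two trees $T_1,T_2$, say with $u(T_1)\le u(T_2)$. Let $\theta$ be the probability of $T_2$, with $\theta=1$ if there is only one tree. If $\theta\ge1/2$, then $T_2$ has length at most $8\lambda R$, and doubling it gives the trip.

Otherwise $T_1$ has length at most $8\lambda R$. Let $u^*$ be the weight of the clients in $T_2$ but not in $T_1$. It suffices to add weight $\theta u^*$ to $T_1$. Join those clients in a cycle at most twice as long as $T_2$. Represent them, in cyclic order, as intervals of lengths $u_v$ on a circle of circumference $u^*$.

A random arc of length $\theta u^*$ meets clients of weight at least $\theta u^*$. It contains each boundary between intervals with probability $\theta$. Hence some subpath of the cycle has enough weight and has length at most $2\theta\,d(T_2)\le8\lambda R$. We find it by trying all subpaths. Join both its ends to $r_i$, at cost at most $2R$, and add the doubled $T_1$. $\square$

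### 2.2 Early and late service

For each client, sort its fractional service by scale and separate the last $\eta$ of it from the rest. This writes
$$x=(1-\eta)\,x^{\rm E}+\eta\,x^{\rm L},$$
where $x^{\rm E}$ and $x^{\rm L}$ each serve every client to total extent 1. Their entries are multiples of $1/N$, where $N=\eta(1-\eta)N_0^2$ is an integer of polynomial size.

Let $D_v$ be the largest scale at which $x^{\rm E}$ serves $v$. Then $x^{\rm L}$ serves $v$ only at scales $R\ge D_v$, so
$$\sum_vD_v\le\sum_{i,R,v}R\,x^{\rm L}_{iRv}\le L/\eta.\tag{4}$$

## 3 The Early Part

Divide each client into $N$ equal *shares*. Under $x^{\rm E}$, vehicle $i$ serves $e_i=N\sum_{R,v}x^{\rm E}_{iRv}$ shares. We now realize exactly these loads with actual walks.

**Lemma 3** *In polynomial time we can find a* base walk *for every vehicle and assign each share $s$ to a* base vehicle *$b(s)$, so that:*

- *vehicle $i$ gets exactly $e_i$ shares;*
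- *the shares have total latency $O(NL)$;*
- *if $s$ is a share of $v$, then $d(r_{b(s)},v)=O(D_v)$.*

**Proof:** Start with the assignment of shares given by $x^{\rm E}$. Fix a scale $D$, and consider only the clients with $D_v=D$.

*Pieces.* We partition these clients greedily. Let $Y$ be the set of those that remain, and let $i$ be a vehicle with the most shares in $Y$. Apply Lemma 2 at scale $D$ with $\lambda=2$. For $v\in Y$ use $u_v=1$ and $y_v=\sum_Rx^{\rm E}_{iRv}$, and use zero elsewhere. The clients of $Y$ on the resulting trip form the next *piece* $P$, which we remove from $Y$. The piece is nonempty and lies on a closed walk of length at most $52D$. Just before its removal, no vehicle had more than $N|P|$ shares in $Y$.

For each vehicle, list its shares starting with those in the piece formed last, and cut the list into bands. If the share at position $p$ lies in $P$, then $p\le N|P|$. Consequently,
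$$\text{a band that meets a piece }P\text{ has at most }N|P|\text{ entries.}\tag{5}$$

*A forest.* Form the bipartite graph of bands and pieces, weighting each edge by the number of shares they have in common. While the graph has a cycle, add and subtract a common amount alternately around it until an edge vanishes. This preserves the total at every node and creates no edge. Root each tree of the resulting forest at a band.

*Shifting.* Consider a band $\sigma$ whose children are the pieces $P_1,\dots,P_q$, with edge weights $f_1,\dots,f_q$. Put $F_j=f_j+\dots+f_q$ and $F_{q+1}=0$. By (5), $F_j\le N|P_j|$. So the child bands of $P_j$ hold $N|P_j|-f_j\ge F_{j+1}$ of its shares.

For each $j<q$, let these child bands give up $F_{j+1}$ shares of $P_j$ in total. Each takes as many shares of $P_{j+1}$ as it gave up. Let $\sigma$ take $F_1$ shares of $P_1$ and none of $P_2,\dots,P_q$. Every band keeps its total, and the number of assigned shares of $P_j$ is
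$$F_j+(N|P_j|-f_j-F_{j+1})=N|P_j|.$$
We do this for every band $\sigma$. The operations for different bands involve disjoint sets of forest edges.

Each band now uses at most three pieces: its first child, its parent, and its parent's next sibling. A piece adjacent to a band has a client within distance $D$ of that band's depot, and every piece has a tour of length at most $52D$. So one trip of length $O(D)$ visits all three pieces. This proves the distance bound.

Finally, combine each vehicle's trips over all scales $D$ by Lemma 1(b). The total latency is $O(N\sum_vD_v)$, which is $O(NL)$ by (4). $\square$

## 4 The Late Part

The base solution may overload a vehicle by a factor of $1/(1-\eta)$. The late service $x^{\rm L}$ says who should take the excess. However, it may ask a vehicle to take a tiny amount from each of many scattered clients. We will instead let the vehicle take larger amounts on a few trips. The next lemma keeps different trips from claiming the same clients.

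**Lemma 4** *Let $\Omega$ be a set of tokens. Each agent $g$ has an integer quota $q_g\ge1$ and nonnegative weights $w_g$ on $\Omega$, with*
$$w_g(\Omega)\ge q_g/2\quad\text{for all }g,\qquad\sum_gw_g(t)\le1/128\quad\text{for all }t\in\Omega.$$
*Suppose that, given $g$ and $Y\subseteq\Omega$ with $w_g(Y)\ge q_g/4$, an oracle returns a* bundle *for $g$ consisting of $2q_g$ tokens of $Y$. Then, with polynomially many steps and oracle calls, we can give each agent $g$ exactly $q_g$ tokens from a single one of its bundles, with no token given twice.*

**Proof:** Tokens start unowned at level 0, and agents start at level 1. While some agent $g$ owns fewer than $q_g$ tokens, let $Y$ be the set of tokens whose level is below that of $g$.

- If $w_g(Y)<q_g/4$, raise the level of $g$ by one.
- Otherwise, $g$ releases its tokens, whose levels do not change. It then obtains a bundle in $Y$, takes these tokens from any current owners, and raises them to its own level.

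Levels never fall, and each step raises a level. So it suffices to bound the levels. At any moment, and for $k\ge1$, let $h_k$ be the number of tokens of level at least $k$. Let $Q_k$ be the total quota of the agents of level at least $k$.

An agent $g$ leaves level $k$ only if it has weight more than $q_g/4$ on tokens of level at least $k$. Summing over agents gives
$$Q_{k+1}\le h_k/32.\tag{6}$$

The bundles obtained at level $k$ are disjoint. The first such bundles of the agents contain at most $2Q_k$ tokens in total. Agent $g$ obtains a further one only after more than $q_g$ tokens of its previous one have risen above level $k$. So the further bundles contain at most $2h_{k+1}$ tokens. Hence $h_k\le2Q_k+3h_{k+1}$, and by (6),
$$h_k\le h_{k-1}/16+3h_{k+1}\qquad(k\ge2).$$

Thus $h_{k+1}\le h_k/8$ implies $h_k\le h_{k-1}/8$. Since $h_k=0$ for large $k$, downward induction gives $h_{k+1}\le h_k/8$ for all $k\ge1$. Token levels are therefore $O(\log|\Omega|)$, and by (6) so are agent levels. When the process stops, each agent keeps $q_g$ of its tokens. $\square$

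Divide each share into $W=N/\eta$ *units*, so that a client consists of $M=NW$ units. Define the *size* of vehicle $i$ to be $E_i=We_i$, its base load in units. By (1), $E_i\le2Mc_i$.

**Theorem 1 (Structure theorem)** *In polynomial time we can find two walks for each vehicle, an assignment of every unit to one of these walks, and integers $\varphi_{ab}\ge0$ for all ordered pairs of vehicles, such that:*

*(a) The units have total latency $O(ML)$.*

*(b) If, for all $a$ and $b$, vehicle $a$ took over $\varphi_{ab}$ units from vehicle $b$, then each vehicle $i$ would hold at most $Mc_i$ units.*

*(c) $\sum_{a,b}\varphi_{ab}\,d(r_a,r_b)=O(ML)$.*

*(d) If $\varphi_{ab}>0$, then $E_a\le E_b$. Also $\sum_b\varphi_{ab}\le E_a/8$ and $\sum_a\varphi_{ab}\le E_b/8$.*

*(e) Each vehicle $b$ holds a set of at least $E_b/4$ units, its* port, *that its first walk reaches by a time $\theta_b$, where $\sum_bE_b\theta_b=O(ML)$.*

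**Proof:** The first walk of each vehicle is its base walk. Initially every unit belongs to the base vehicle of its share.

*Lists.* For each vehicle $i$ and scale $R$, form a list in which each share of each client $v$ appears $Nx^{\rm L}_{iRv}$ times. Every share appears exactly $N=\eta W$ times over all lists. The list lengths $A_{iR}$ satisfy, by (4),
$$\sum_{i,R}R\,A_{iR}=N^2\sum_{i,R,v}R\,x^{\rm L}_{iRv}\le ML.\tag{7}$$
Suppose each entry $s$ in a list of $i$ moved one unit from $b(s)$ to $i$. Then vehicle $i$ would hold
$$(1-\eta)E_i+\sum_RA_{iR}=M\sum_{R,v}x_{iRv}\le Mc_i\tag{8}$$
units. These are the loads we aim for.

*Agents and tokens.* Sort each list by nondecreasing $E_{b(s)}$ and cut it into bands. Each band $g$ is an agent, and $q_g$ is its number of entries. The *source* of $g$ is the preceding band, except that band 0 is its own source. A source has at least $q_g/2$ entries, and no band is the source of more than two agents.

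Declare $W/8=256N$ units of every share to be tokens. If share $s$ appears $m$ times in the source of $g$, give each token of $s$ the weight $w_g=m/(256N)$. Then $w_g(\Omega)\ge q_g/2$. The total weight on any token is at most $2N/(256N)=1/128$.

To implement the oracle, let $g$ be a band of the list for $(i,R)$, and let $w_g(Y)\ge q_g/4$. Let $u_v$ count the tokens of $Y$ at client $v$ that have positive weight $w_g$. Put $y_v=x^{\rm L}_{iRv}$, so that $y_v\ge256\,w_g(t)$ for each such token $t$. Lemma 2 with $\lambda=1/\eta$ gives a trip of length $O(R)$ that reaches at least $256\,w_g(Y)\ge2q_g$ of these tokens. Any $2q_g$ of the tokens reached form the bundle.

Apply Lemma 4. Each band $g$ gets one trip and $q_g$ private tokens on it, and we reassign those units to the band's vehicle. Lemma 1(b) arranges the trips of each vehicle into its second walk. Now (a) follows from Lemma 3 and (7).

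*The transfers.* Pair the $q_g$ tokens received by band $g$ with its $q_g$ entries. If a token of share $s'$ is paired with the entry $s$, add one to $\varphi_{ab}$, where $a=b(s')$ and $b=b(s)$. Vehicle $a$ has lost a unit in place of $b$, and this transfer corrects the discrepancy. So the transfers produce the loads in (8), which proves (b).

Let $g$ belong to the list for $(i,R)$. The clients of $s$ and $s'$ are both within distance $R$ of $r_i$, and both have $D_v\le R$. Lemma 3 then gives $d(r_a,r_b)=O(R)$, and (7) gives (c).

The share $s'$ lies in the source of $g$, so $E_a\le E_b$ by the sorting. For band 0 we have $s'=s$. Vehicle $a$ started with only $E_a/8$ tokens, and the shares of $b$ appear $\eta E_b$ times in all. This proves (d).

For (e), we may ignore vehicles with $e_b=0$. Take the $\lceil e_b/2\rceil$ shares of $b$ with least base latency, and let $\theta_b$ be the largest of their latencies. Their units other than tokens form the port, which has at least $7E_b/16$ units. At least $e_b/2$ shares of $b$ have latency at least $\theta_b$. Hence $\sum_be_b\theta_b=O(NL)$ by Lemma 3. $\square$

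## 5 The Doubling Case

It remains to carry out the transfers $\varphi$ without sending any vehicle to many ports. This is the only step that uses the dimension.

**Lemma 5** *Let $r$ be a point, and let $B$ be a nonempty finite multiset of points of doubling dimension at most $\Delta$. There is a tree on $B\cup\{r\}$, rooted at $r$, in which $r$ has one child, every other node has at most three, and the path to each $b\in B$ has length $O(\Delta)\,d(r,b)$. It can be found in polynomial time.*

**Proof:** First consider a multiset $G\subseteq B$ of diameter $\delta$ with a designated root. Any subset of diameter $\delta'>0$ can be partitioned by greedily removing balls of radius $\delta'/4$. The parts have diameter at most $\delta'/2$. There are at most $2^{2\Delta}$ of them, because their centers are more than $\delta'/4$ apart.

Hence we can build a binary hierarchy of subsets of $G$ in which a set at depth $\ell$ has diameter at most $\delta\,2^{-\lfloor\ell/(2\Delta)\rfloor}$. Sets of diameter zero are split arbitrarily, down to singletons.

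Choose representatives from the top down, starting with the designated root. Each set that still has an unchosen element chooses one and attaches it to the representative of its parent set. This gives a binary tree on all of $G$ whose root paths have length at most $4\Delta\delta$.

Now let $b_1$ be the point of $B$ nearest to $r$, and let $G_1$ consist of the points within distance $2d(r,b_1)$ of $r$. Define $b_2,G_2,\dots$ in the same way from the remaining points. Take the path $r,b_1,b_2,\dots$, and attach at each $b_j$ the binary tree for $G_j$.

The distances $d(r,b_j)$ more than double at each step, and $G_j$ has diameter at most $4d(r,b_j)$. So the path to $b\in G_j$ has length at most $(4+16\Delta)\,d(r,b_j)\le(4+16\Delta)\,d(r,b)$. $\square$

**Theorem 2** *If the depots have doubling dimension $\Delta$, a deterministic polynomial-time algorithm finds a solution that respects all capacities and has total latency $O(\Delta)\,L=O(\Delta)\,\mathrm{OPT}$.*

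**Proof:** Apply Theorem 1. Regard $\varphi_{ab}$ as the weight of an edge from a left copy of $a$ to a right copy of $b$. Cancel cycles as in Lemma 3, always in a direction that does not increase $\sum\varphi_{ab}\,d(r_a,r_b)$. Properties (b), (c) and (d) are preserved, and the graph becomes a forest. Root each tree at a left node.

To *execute* a transfer from $b$ to $p$, give vehicle $p$ a new walk. It goes to $r_b$ and then follows the first walk of $b$. On this walk $p$ serves the required number of units from the port of $b$, each with latency at most $d(r_p,r_b)+\theta_b$.

We treat each left node $a$ as follows.

1. If $a$ has a parent $b$, execute a transfer of $\varphi_{ab}$ units from $b$ to $a$.
2. If $a$ has children, apply Lemma 5 to $r_a$ and their depots. Call the result the *relay tree* of $a$. For a child $b$, let $F_b$ be the sum of $\varphi_{ab'}$ over the nodes $b'$ in the subtree of $b$ in the relay tree, including $b$. For each relay edge from $p$ down to $b$, execute a transfer of $F_b$ units from $b$ to $p$.

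*Loads.* In step 2, each child $b$ loses $F_b$ units and gains $F_b-\varphi_{ab}$. Vehicle $a$ gains the sum of $\varphi_{ab}$ over its children. So the net effect of both steps is that of $\varphi$, and by (b) each vehicle $i$ ends with at most $Mc_i$ units.

*Ports.* A right node $b$ has only one parent $a$, so it lies in only one relay tree. By (d), step 2 takes $F_b\le E_a/8\le E_b/8$ units from its port. Step 1 takes at most $E_b/8$ more. By (e) the port is large enough, so no unit has to be moved twice.

*Latency.* The terms $\theta_b$ contribute at most $\sum_bE_b\theta_b=O(ML)$. In the relay tree of $a$, the sum of $F_b\,d(r_p,r_b)$ over the edges equals
$$\sum_b\varphi_{ab}\cdot(\text{length of the tree path from }a\text{ to }b).$$
By Lemma 5 and (c), the distance terms of both steps total $O(\Delta ML)$. The units that were not moved contribute $O(ML)$ by (a).

Each vehicle has at most seven walks: two from Theorem 1, two as a left node, and three as a right node. Merge them by Lemma 1(a). Dividing by $M$ gives a fractional assignment of clients to the merged walks. It respects all capacities and costs $O(\Delta L)$.

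With the walks fixed, the best assignment is a transportation problem with integer data. So a minimum-cost flow finds an integral assignment that costs no more. $\square$

## 6 The Metric Case

With $k\ge2$ depot locations in an arbitrary metric, Theorem 2 gives ratio $O(\log k)$. A little extra capacity removes the dependence on $k$.

**Theorem 3** *For every metric and every $0<\epsilon\le1/2$, a deterministic polynomial-time algorithm finds a solution of total latency $O(\log(1/\epsilon))\,L$ in which vehicle $i$ serves at most $\lceil(1+\epsilon)c_i\rceil$ clients.*

**Proof:** Follow the proof of Theorem 2, but leave out of the relay tree of $a$ each child $b$ with $\varphi_{ab}\le\epsilon E_b/2$. This only lowers the load of $a$. Since $b$ has one parent, its load rises by at most $\epsilon E_b/2\le\epsilon Mc_b$.

By (d), each remaining child has $\varphi_{ab}>\epsilon E_a/2$, and these amounts sum to at most $E_a/8$. So fewer than $1/(4\epsilon)$ children remain, and their depots have doubling dimension $O(\log(1/\epsilon))$. The rest of the proof is unchanged, with capacities $\lceil(1+\epsilon)c_i\rceil$ in the final flow. $\square$

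One construction proves both the tightness of these bounds and the connection to freeze-tag. Given metric points $0,1,\dots,k$, put one vehicle of capacity $2k$ at each point. Put $2k+2$ clients at each point other than $0$. Call this the *relay instance* on these points.

**Lemma 6** *Suppose the relay instance has a solution of total latency $Z$ in which no vehicle serves more than $2k+1$ clients. From it we can construct a freeze-tag schedule on the same points whose waking times sum to at most $Z$.*

**Proof:** For each client at $q$ served by the vehicle of a point $p\ne q$, draw an arc from $p$ to $q$ whose length is that client's latency. At each $q\ne0$, the indegree minus the outdegree equals $2k+2$ minus the load of the vehicle of $q$. This is at least 1. By flow decomposition there are arc-disjoint paths from $0$ to all of $1,\dots,k$, and their total length is at most $Z$.

Let each robot, once awake, follow the walk of the vehicle at its own point. By induction along its path, each robot wakes no later than the length of that path. $\square$

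**Theorem 4** *For every $k\ge4$ there is an instance with $k+1$ depots and identical capacities $2k$ for which $L\le2k$, while every solution with loads at most $2k+1$ has total latency $\Omega(k\log k)$. Hence the factors of $L$ in Theorems 2 and 3 are optimal up to constants.*

**Proof:** Take the relay instance on points at mutual distance 1. Let the vehicle at each $q\ne0$ serve $2k$ random clients at $q$. Let the vehicle at $0$ go to a random point and serve $2k$ random clients there. Each client is served $k/(k+1)+1/(k+1)=1$ times in expectation. Averaging gives a solution of (1)–(3) of cost $2k$.

In this metric at most $2^t$ robots are awake at time $t$. So the waking times sum to at least $(k/2)\log(k/2)$, and Lemma 6 gives the lower bound.

The depots have dimension $\lceil\log(k+1)\rceil$, which settles the claim for Theorem 2. For Theorem 3 with $\epsilon\le1/8$, take $k=\lfloor1/(2\epsilon)\rfloor$, so that $\lceil(1+\epsilon)2k\rceil\le2k+1$. $\square$

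This fractional solution gives each vehicle a distribution over feasible routes. So the same gap holds for the stronger linear program with one variable per route.

**Theorem 5** *A polynomial-time $\rho$-approximation for capacitated minimum latency in general metrics, even for identical capacities only, yields a polynomial-time $(12\rho+2)$-approximation for freeze-tag in general metrics.*

**Proof:** Let $T$ be the optimal freeze-tag time. An optimal schedule is described by a tree rooted at $0$ in which the root has one child, every other node has at most two, and all root paths have length at most $T$ [2]. Let $n_q$ be the number of nodes in the subtree of $q$.

In the relay instance, let the vehicle at $p$ serve $2n_q$ clients at each child $q$, visiting the nearer child first. It also serves, at time zero, the clients at $p$ that its parent does not take. Every load is then $2k$. The clients taken at $q$ have latency at most $3d(p,q)$. Summing over the tree edges gives
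$$\mathrm{OPT}\le6\sum_{(p,q)}n_q\,d(p,q)\le6kT.$$

Apply Lemma 6 to a $\rho$-approximate solution. At least half of the $k$ sleeping robots are awake by time $12\rho T$. Each of them then wakes at most one remaining robot. This takes at most the diameter, which is at most $2T$. $\square$
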